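# The Least Noise That Hides a Statistical Input in Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Kawano and Cao showed that Gaussian output noise hides the Gaussian input distribution of a linear system, in the sense of $(0,\delta)$ differential privacy under 2-Wasserstein adjacency. We ask whether some mechanism can achieve $\delta=0$, and whether the randomness of the input helps or hurts. For every system and all $\varepsilon\le1$, $\delta\le1/2$, we determine the error covariances achievable by arbitrary mechanisms, up to a universal constant. One additive noise with Student-$t$ tails attains the bound for all these privacy levels. Randomness hurts. Except for systems of rank at most one, pure privacy is impossible unless the input covariance is bounded. At a fixed horizon, the optimal noise power grows logarithmically in the input standard deviation, whereas log-concave noise needs at least linear growth.

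## I. Introduction

Sensor data can reveal the statistics of the signal that drives a system. In a building, for example, occupancy determines both the mean and the variance of the $\mathrm{CO}_2$ input. One might expect the fluctuations of such an input to act as free privacy noise. They also give an observer a new opportunity: he can wait for an unusually large fluctuation, which magnifies a small difference between two covariances. This paper measures the cost of defending against that observer.

### A. Literature Review

Differential privacy for deterministic inputs of dynamical systems is developed in [2], [3]. For deterministic data, lower bounds on the error and the transition from pure to approximate privacy are studied in [4]–[6].

Our setting comes from Liu, Kawano and Cao [1], who give a sufficient condition on Gaussian noise for $(0,\delta)$ privacy. It is an instance of Pufferfish, or distribution, privacy [7], [8]. The standard pure mechanism in that framework is calibrated to the $\infty$-Wasserstein distance [9], which is infinite between Gaussians with different covariances. Existing treatments of such pairs therefore allow $\delta>0$ [8], [10], [11], or use a Rényi divergence of finite order [12], [13]. The closest mechanism to ours is the generalized Cauchy noise of [12], whose guarantee is for finite Rényi orders. These works calibrate particular noises. We know of no earlier pure guarantee for the adjacency of [1], and of no lower bound for general mechanisms that captures the role of the covariance.

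Cauchy and Student-$t$ noise have also been used for smooth sensitivity [14], [15], where a change of scale must be hidden. The choice of noise family is borrowed from that work.

### B. Contribution

We give a spectral condition that is necessary and sufficient for privacy, up to a universal constant. Suppose that the input covariance is at most $s^2I$ and the adjacency radius is $c$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the signal-to-noise matrix. For $\delta=0$ the condition is

$$
c^2\Big(\sum_{j\ge1}\lambda_j\Big)\Big(1+\sum_{j\ge2}\log(1+s^2\lambda_j)\Big)\lesssim\varepsilon^2 .
$$

The trace is the cost of deterministic inputs. The second factor is new: it is essentially the capacity of a Gaussian channel with its strongest mode removed. For $\delta>0$, both sums stop after about $\log(e+\varepsilon/\delta)$ terms, and the second factor is capped at that number. As a consequence, we obtain the optimal noise power of a stable system as a function of the horizon. The universal constants are not optimized.

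### C. Organization

Section II formulates the problem and Section III states the results. Section IV returns to the building example, and Section V concludes. The longer proofs are in the Appendices.

### D. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_{L^p}$ for the norm of a random variable. The standard normal density and distribution function are $\varphi$ and $\Phi$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants. We use three known facts.

- **(F1)** [16] The 2-Wasserstein distance between Gaussians with means $m,m'$ satisfies $\mathcal W_2^2=|m-m'|^2+\min\|R-R'\|_F^2$. The minimum is over square matrices for which $RR^\top$ and $R'R'^\top$ are the two covariances.
- **(F2)** [17] Every probability measure $\nu$ satisfies $\mathcal W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.
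- **(F3)** [18] A scalar or vector polynomial $X$ of degree $j$ in Gaussian variables satisfies $\|X\|_{L^p}\le p^{j/2}\|X\|_{L^2}$ for $p\ge2$.

## II. Problem Formulation

### A. A Motivating Example

The building model of [1] is $x(t+1)=0.9x(t)+u(t)$, $y(t)=x(t)+v(t)$. Let $x(0)=0$, and let $v$ be any noise sequence independent of the input. Take $Z\sim\mathcal N(0,1)$ and

$$u(0)=sZ,\qquad u(1)=\gamma Z,\qquad\gamma\in\{0,c\}.$$

For every $s$, the two input laws are within distance $c$. Put $\tilde v=v(2)-0.9v(1)$. As $s\to\infty$,

$$\big(y(1)/s,\;y(2)-0.9y(1)\big)\to(Z,\;\gamma Z+\tilde v).$$

Pure $\varepsilon$-privacy passes to weak limits. Apply it to the event that the first coordinate exceeds $T$ and the second exceeds $cT/2$. Dividing by $\mathbb P(Z>T)$ gives

$$\mathbb P(\tilde v>-cT/2)\le e^\varepsilon\,\mathbb P(\tilde v>cT/2),$$

which fails for large $T$. Thus no additive noise, however heavy its tails, gives pure privacy here. The size of the input covariance must enter the problem.

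### B. System Description

Consider

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t).$$

Stacking the signals over times $0,\dots,t$ gives $Y_t=O_tx_0+N_tU_t$. Here $O_t$ has block rows $C,CA,\dots,CA^t$, and $N_t$ is block lower triangular Toeplitz with first block column $D,CB,\dots,CA^{t-1}B$.

A *mechanism* is any Markov kernel that maps the realization $(x_0,U_t)$ to a release $\hat Y_t$. It need not be additive, unbiased or causal. It has *error bound* $\Sigma\succ0$ if, for every realization,

$$\mathbb E\big[(\hat Y_t-Y_t)(\hat Y_t-Y_t)^\top\mid x_0,U_t\big]\preceq\Sigma .$$

### C. Definition of Differential Privacy

**Definition II.1.** Let $c>0$ and $s\in[0,\infty]$. Two Gaussian laws $\mathbb P_{x_0}\times\mathbb P_{U_t}$ and $\mathbb P_{x_0'}\times\mathbb P_{U_t'}$, possibly singular, are *adjacent* if their $\mathcal W_2$ distance is at most $c$ and both covariances are at most $s^2I$. A mechanism is $(\varepsilon,\delta)$ *private* if

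$$\mathbb P(\hat Y_t\in\mathcal S)\le e^\varepsilon\,\mathbb P(\hat Y_t'\in\mathcal S)+\delta$$

for all adjacent input laws and all Borel sets $\mathcal S$.

The case $s=\infty$ is the adjacency of [1], with its singular limits included. The case $s=0$ is the deterministic Euclidean adjacency of [3].

**Problem II.2.** For which $\Sigma$ does an $(\varepsilon,\delta)$ private mechanism with error bound $\Sigma$ exist?

## III. Differential Privacy with Optimal Output Noise

From now on, $\varepsilon\in[0,1]$, $\delta\in[0,1/2]$ and $\varepsilon+\delta>0$. Set

$$\ell=2+\lfloor\log(1+\varepsilon/\delta)\rfloor,\qquad\text{with }\ell=\infty\text{ if }\delta=0 .$$

For $J\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, define

$$
\Theta=\sum_{j=1}^{\ell}\lambda_j,\qquad L=\sum_{j=2}^{\ell}\log(1+s^2\lambda_j),\qquad\Gamma(J)=\sqrt{\Theta\,\min\{\ell,\,1+L\}} .
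$$

Zero eigenvalues contribute nothing to $L$, even if $s=\infty$.

We first treat the diagonal model

$$Y=\Lambda W+V,\qquad\Lambda=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_r})\succ0,\tag{1}$$

where $W$ is Gaussian and $V$ is independent noise. Two laws of $W$ are adjacent if they satisfy the distance and covariance bounds of Definition II.1. Write $\Gamma=\Gamma(\Lambda^2)$, and let

$$f(v)=\frac{2}{\pi(1+v^2)^2}$$

be the Student-$t$ density with three degrees of freedom and unit variance. The first lemma bounds the privacy loss at every output, however unlikely.

**Lemma III.1.** Let $r\le\ell$ and $s<\infty$, and let the $V_j$ be independent with density $f$. Let $p_{m,R}$ be the density of $Y$ when $W=m+RZ$, where $Z$ is a standard Gaussian vector. If $\|R\|\le s$, the derivative $\partial$ with respect to $(m,R)$ in a direction $(h,H)$ satisfies, for all $y$,

$$|\partial\log p_{m,R}(y)|\lesssim\sqrt\Theta\,\big(|h|+\sqrt{1+L}\,\|H\|_F\big).\tag{2}$$

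If $|h|^2+\|H\|_F^2\le c^2$, it also satisfies the explicit bound

$$|\partial\log p_{m,R}(y)|\le2c\sqrt\Theta\,\Big(1+\sqrt{8\log\det(I+16s^2\Lambda^2)}\Big).\tag{3}$$

*Proof.* See Appendix I.

When $\delta>0$, only the strongest $\ell$ modes need heavy tails.

**Lemma III.2.** Let the $V_j$ be independent, with density $f$ for $j\le\ell$ and $\varphi$ for $j>\ell$. There is $\eta\lesssim c\Gamma$ such that, for all adjacent inputs and Borel sets $\mathcal S$,

$$\mathbb P(Y\in\mathcal S)+e^{-\ell}\le e^\eta\big(\mathbb P(Y'\in\mathcal S)+e^{-\ell}\big).\tag{4}$$

*Proof.* See Appendix II.

The converse allows arbitrary dependence between the noise coordinates.

**Lemma III.3.** If $\mathbb EV_j^2\le1$ for all $j$ and (1) is $(\varepsilon,\delta)$ private, then $c\Gamma\lesssim\varepsilon+\delta$.

*Proof.* See Appendix III.

We now return to the system. Put

$$\Gamma_t(\Sigma)=\max\big\{\Gamma(O_t^\top\Sigma^{-1}O_t),\ \Gamma(N_t^\top\Sigma^{-1}N_t)\big\}.$$

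Let the columns of $Q_O$ and $Q_N$ be left singular vectors of $\Sigma^{-1/2}O_t$ and $\Sigma^{-1/2}N_t$ for the nonzero singular values. Let $\xi,\xi'$ have entries with density $f$ and let $G$ have standard Gaussian entries, all independent. Define

$$V_t=\tfrac1{\sqrt3}\,\Sigma^{1/2}\big(Q_O\xi+Q_N\xi'+G\big).\tag{5}$$

This noise has mean zero and covariance at most $\Sigma$.

**Theorem III.4.** There is a universal constant $K$ such that the following hold for every system, every horizon, and all $c,s,\varepsilon,\delta,\Sigma$ as above.

1. If $c\,\Gamma_t(\Sigma)\le(\varepsilon+\delta)/K$, then $\hat Y_t=Y_t+V_t$ with the noise (5) is $(\varepsilon,\delta)$ private.
2. If any mechanism with error bound $\Sigma$ is $(\varepsilon,\delta)$ private, then $c\,\Gamma_t(\Sigma)\le K(\varepsilon+\delta)$.

*Proof.* See Appendix IV.

Since $\Gamma_t(K^4\Sigma)\le\Gamma_t(\Sigma)/K^2$, the noise (5) matches the error matrix of every private mechanism up to a universal factor. Given $\Sigma$, its law does not depend on $c,s,\varepsilon$ or $\delta$. It can be drawn in advance, so the release is causal.

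For $\varepsilon=0$ we have $\ell=2$ and $\Gamma\asymp\sqrt{\lambda_1}$. Hence the uniform condition of [1] has the optimal order among mechanisms with error bound $\sigma^2I$. The effect of $s$ appears only when $\delta\ll\varepsilon$.

**Corollary III.5.** Let $s=\infty$. An $(\varepsilon,0)$ private mechanism with a finite error bound exists if and only if $\operatorname{rank}O_t\le1$ and $\operatorname{rank}N_t\le1$.

*Proof.* If either rank is at least two, then $\Gamma_t(\Sigma)=\infty$ for all $\Sigma$. Otherwise $\Gamma_t(\sigma^2I)\to0$ as $\sigma\to\infty$. ∎

**Corollary III.6.** Let $A$ be Schur stable and let the transfer function be nonzero. Let $\mathcal P_t$ be the infimum of $\operatorname{Tr}(\Sigma)/(t+1)$ over the error bounds of $(\varepsilon,\delta)$ private mechanisms. With $k=\min\{t,\ell\}$ and $t\ge t_0$,

$$
\mathcal P_t\asymp\frac{c^2k}{(\varepsilon+\delta)^2}\,\min\Big\{\ell,\ 1+k\log\Big(1+\frac{s(\varepsilon+\delta)}{ck}\Big)\Big\}.
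$$

Here $t_0$ and the implied constants depend only on $(A,B,C,D)$.

*Proof.* See Appendix V.

For pure privacy this gives three regimes.

| Input standard deviation | Order of the optimal noise power per sample |
|---|---|
| $s\le c/\varepsilon$ | $t\,c^2/\varepsilon^2$ |
| $c/\varepsilon\le s\le tc/\varepsilon$ | $t\,cs/\varepsilon$ |
| $s\ge tc/\varepsilon$ | $(tc/\varepsilon)^2\log\big(1+\varepsilon s/(tc)\big)$ |

Laplace noise and the $K$-norm noise of [4] cannot attain the logarithmic growth.

**Proposition III.7.** Let $c\le s$. If centered log-concave additive noise with covariance $\Sigma$ is $(\varepsilon,0)$ private, then $\varepsilon\ge\frac12cs\,\lambda_1$, where $\lambda_1=\lambda_{\max}(N_t^\top\Sigma^{-1}N_t)$.

*Proof.* Set $x_0=0$ and use the top singular pair of $\Sigma^{-1/2}N_t$. This gives a private scalar release $Y=\sqrt{\lambda_1}W+X$, where $X$ is centered and log-concave with unit variance. Such a variable satisfies $\mathbb P(|X|>x)\le e^{1-x}$ [19], so $\mathbb Ee^{\alpha X}<\infty$ for $0<\alpha<1$. Comparing $\mathbb Ee^{\alpha Y}$ for $W=sZ$ and $W=(s-c)Z$ gives $\varepsilon\ge\alpha^2\lambda_1(2sc-c^2)/2$. Let $\alpha\to1$. ∎

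## IV. Numerical Example

We take the building model with the values of [1]: $t=2$, $c=2.02$, and a public law for $x_0$. The nonzero eigenvalues of $N_2^\top N_2$ are approximately $2.392$ and $0.418$, with sum $2.81$. Add independent noise with density $f$, scaled by $\sigma$, along the two left singular vectors of $N_2$.

With at most two occupants, we may take $s^2=0.2$. Integrating (3) along the segment given by (F1) shows that the pure privacy loss is at most

$$\frac{6.78}{\sigma}\Big(1+\frac{8.49}{\sigma}\Big).$$

At $\sigma=13.92$, the level used in [1] for $(0,0.1)$ privacy, this gives $(0.79,0)$ privacy. Gaussian noise gives no pure guarantee at any level.

For a very loose bound such as $s=10^5$, (3) certifies $(1,0)$ privacy at $\sigma=120$. By Proposition III.7, log-concave noise with covariance $\sigma^2I$ needs $\sigma>490$.

## V. Conclusion

We characterized, up to a universal constant, the error needed to hide a Gaussian input law under 2-Wasserstein adjacency. Relative to deterministic inputs, the additional cost is a capacity term, which is unbounded for pure privacy. Sharp constants and the range $\varepsilon\gg1$ remain open.

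## Appendix I: Proof of Lemma III.1

We may assume $s>0$, since the case $s=0$ follows by letting $s\downarrow0$. Fix $y$. Let $b_i^\top$ be the rows of $\Lambda R$, and put

$$S=|b_1|\le s\sqrt{\lambda_1},\qquad v_i(z)=y_i-\sqrt{\lambda_i}\,m_i-b_i^\top z,\qquad g(z)=\sum_i\log f(v_i(z)).$$

The conditional law $\nu$ of $Z$ given $Y=y$ has density proportional to $e^g$ with respect to $\mathcal N(0,I)$. Let $\psi(v)=-f'(v)/f(v)=4v/(1+v^2)$ and $\psi_i=\psi(v_i(Z))$, so that $|\psi_i|\le2$. Differentiation under the integral gives

$$\partial\log p_{m,R}(y)=\mathbb E_\nu\sum_i\sqrt{\lambda_i}\,\psi_i\,(h+HZ)_i.\tag{6}$$

*Step 1: the conditional law stays near the prior.* Let $\kappa=\mathrm{KL}(\nu\|\mathcal N(0,I))$, which is finite because $g$ is bounded above. By (F2), we can couple $Z\sim\nu$ with a standard Gaussian $Z'$ so that $\Delta=Z-Z'$ satisfies $\mathbb E|\Delta|^2\le2\kappa$. Jensen's inequality gives

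$$\kappa=\mathbb Eg(Z)-\log\mathbb Ee^{g(Z')}\le\mathbb E[g(Z)-g(Z')]\le4\,\mathbb E\sum_i\log(1+|b_i^\top\Delta|).$$

The last step uses $1+v'^2\le(1+v^2)(1+|v-v'|)^2$.

For $\alpha,\beta\ge0$, the Cauchy–Schwarz inequality gives $(1+\alpha\beta)^2\le(1+16\alpha^2)(1+\beta^2/16)$. Hence

$$4\log(1+\alpha\beta)\le2\log(1+16\alpha^2)+\beta^2/8 .$$

Apply this with $(\alpha,\beta)=(S,|\Delta|)$ for $i=1$, and with $(s\sqrt{\lambda_i},|(R\Delta)_i|/s)$ for $i\ge2$. The quadratic terms total at most $\mathbb E|\Delta|^2/4\le\kappa/2$. Therefore

$$\kappa\le4\log(1+16S^2)+4\sum_{i\ge2}\log(1+16s^2\lambda_i).\tag{7}$$

Put $\chi=1+\sqrt{2\kappa}$. The coupling and (7) yield, for all $h,H$,

$$\mathbb E_\nu|h+HZ|^2\le\chi^2\big(|h|^2+\|H\|_F^2\big),\qquad\chi^2\lesssim1+L+\log(1+S^2).\tag{8}$$

Equations (6)–(8) prove (3).

*Step 2: removing the strongest mode.* The terms of (6) containing $h$ contribute at most $2\sqrt\Theta|h|$. Put $\Theta'=\sum_{i\ge2}\lambda_i$. The terms containing $H$ with $i\ge2$ contribute at most $2\chi\sqrt{\Theta'}\|H\|_F$. Since $\log(1+x)/x$ is decreasing, $\Theta'\log(1+s^2\lambda_1)\le\lambda_1L$. Thus $\chi^2\Theta'\lesssim\Theta(1+L)$.

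It remains to show that $|\mathbb E_\nu[\psi_1u^\top Z]|\lesssim\sqrt{1+L}$ for unit vectors $u$. If $S\le e^L$, this follows from (8).

If $S>e^L$, then $\chi^2\lesssim1+\log S\le S$. Integration by parts in the direction $a=b_1/S$, with $\nabla g=\sum_i\psi_ib_i$, gives

$$S\,\mathbb E_\nu[\psi_1u^\top Z]=\mathbb E_\nu[(u^\top Z)(a^\top Z)]-u^\top a-\mathbb E_\nu\Big[u^\top Z\sum_{i\ge2}\psi_ib_i^\top a\Big].$$

The inner sum is at most $2s\sqrt{\Theta'}\le2e^{L/2}\le2\sqrt S$ in absolute value. The right side is therefore bounded by $\chi^2+1+2\chi\sqrt S\lesssim S$. This proves (2). ∎

## Appendix II: Proof of Lemma III.2

Each pair of inputs has finite covariances and $\Gamma$ increases with $s$, so we may assume $s<\infty$. By (F1), the two laws are joined by

$$W_\vartheta=m+\vartheta h+(R+\vartheta H)Z,\qquad0\le\vartheta\le1,$$

where $|h|^2+\|H\|_F^2\le c^2$. By convexity, $\|R+\vartheta H\|\le s$.

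Let $\varsigma=\partial_\vartheta\log p_\vartheta(Y)$ be the score of the output. We show that

$$\|\varsigma\|_{L^\ell}\lesssim c\Gamma\quad\text{for every }\vartheta.\tag{9}$$

This suffices. Indeed, for $q=\mathbb P_\vartheta(Y\in\mathcal S)$, Hölder's inequality gives

$$|\dot q|\le\|\varsigma\|_{L^\ell}\,q^{1-1/\ell}\le e\,\|\varsigma\|_{L^\ell}\,(q+e^{-\ell}),$$

and integration gives (4).

For $\ell=\infty$, (9) follows from Lemma III.1. Let $\ell<\infty$, and write $m,R$ for the parameters at $\vartheta$. Note that $\ell\lambda_\ell\le\Theta$.

*The bound $c\sqrt{\Theta\ell}$.* We have $\varsigma=\mathbb E[\Psi^\top\Lambda(h+HZ)\mid Y]$, where $\Psi_j=\psi(V_j)$ for $j\le\ell$ and $\Psi_j=V_j$ otherwise. For fixed $x$,

$$\|\Psi^\top\Lambda x\|_{L^\ell}\le\big(2\sqrt\Theta+\sqrt{\ell\lambda_\ell}\big)|x|\le3\sqrt\Theta\,|x| .$$

Since $\Psi$ and $Z$ are independent, Jensen's inequality and (F3) give $\|\varsigma\|_{L^\ell}\le3c\sqrt{\Theta\ell}$.

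*The bound $c\sqrt{\Theta(1+L)}$.* If $r\le\ell$, use Lemma III.1. Otherwise put $\beta=s\sqrt{\lambda_\ell}$. If $\beta>1$, then $1+L\ge\ell/2$ and the first bound suffices. So assume $\beta\le1$, which implies $\ell\beta^2\le4L$.

Use the subscript $a$ for the first $\ell$ rows and $b$ for the others. The score is the marginal score of $Y_b$ plus the conditional score of $Y_a$ given $Y_b$.

Put $n=\Lambda_bm_b$, $F=\Lambda_bR_b$ and $\Omega=I+FF^\top$. Then $Y_b\sim\mathcal N(n,\Omega)$, and

$$\|F\|\le\beta,\qquad|\dot n|,\ \|\dot F\|_F\le c\sqrt{\lambda_\ell},\qquad I\preceq\Omega\preceq2I,\qquad\|\dot\Omega\|_F\le2\beta c\sqrt{\lambda_\ell}.$$

With $X=\Omega^{-1/2}(Y_b-n)$ and $M=\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}$, the marginal score is

$$\dot n^\top\Omega^{-1/2}X+\tfrac12(X^\top MX-\operatorname{Tr}M).$$

By (F3), its $L^\ell$ norm is $\lesssim c\sqrt{\lambda_\ell}(\sqrt\ell+\ell\beta)\lesssim c\sqrt{\Theta(1+L)}$.

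Put $\Pi=F^\top\Omega^{-1}$ and $P=(I+F^\top F)^{1/2}$. Given $Y_b=y$, the vector $W_a$ is Gaussian and independent of $V_a$. Its mean and covariance factor are

$$\tilde m=m_a+R_a\Pi(y-n),\qquad\tilde R=R_aP^{-1},$$

so $\|\tilde R\|\le s$. We have $\|\Pi\|\le\beta$ and $\|\dot\Pi\|_F\le3c\sqrt{\lambda_\ell}$. The identity $P\dot P+\dot PP=\dot F^\top F+F^\top\dot F$ and $P\succeq I$ give $\|\dot P\|_F\le c\sqrt{\lambda_\ell}$. Consequently,

$$\|\partial_\vartheta\tilde R\|_F\le2c,\qquad|\partial_\vartheta\tilde m|\le2c+|M'(y-n)|,$$

where $M'=H_a\Pi+R_a\dot\Pi$ satisfies $\|M'\|_F\le4\beta c$. By (2) and (F3), the conditional score has $L^\ell$ norm

$$\lesssim c\sqrt\Theta\big(\sqrt{1+L}+\beta\sqrt\ell\big)\lesssim c\sqrt{\Theta(1+L)} .$$

This proves (9). ∎

## Appendix III: Proof of Lemma III.3

We use some output coordinates to select outcomes on which a Gaussian variable $\zeta$ is large. The other coordinates must then hide a shift proportional to $\zeta$. The difficulty is that the selection might also favor outcomes on which the noise is large. Lemma A.2 provides a selection that avoids this, and Lemma A.1 handles the shift. We write $\mu[\cdot]$ for integration against a finite measure $\mu$.

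**Lemma A.1.** Let $1\in\mathcal I\subseteq\{1,\dots,r\}$ and $\theta^2=\sum_{j\in\mathcal I}\lambda_j$. Let $K_0\ge1$, $\tau,\gamma>0$ and $\delta'\ge0$. Suppose that measurable $X\in\mathbb R^{\mathcal I}$ and $\zeta\in\mathbb R$ satisfy

$$\mu[1+|X_1|]\le K_0,\qquad\mu[\zeta^2]\le K_0\tau^2,\qquad\mu[\zeta\varphi(X_j)]\ge\tau/K_0\quad(j\in\mathcal I).\tag{10}$$

Suppose also that, for all $|h|\le\gamma$ and all measurable $g$ with values in $[0,1]$,

$$\mu[g(X+\zeta\Lambda_{\mathcal I}h)]\le e^\varepsilon\mu[g(X)]+2^{-|\mathcal I|}\delta'.\tag{11}$$

There is $\alpha_0\in(0,1)$, depending only on $K_0$, such that $\delta'\le\alpha_0$ implies $\alpha_0\gamma\tau\theta\le\varepsilon+\delta'$.

*Proof.* Constants in this proof depend on $K_0$. Put $x=\gamma\tau\theta$ and fix $0<z\le x$. For a sign vector $\sigma$, let $h^\sigma_j=z\sigma_j\sqrt{\lambda_j}/(\tau\theta^2)$, so that $|h^\sigma|=z/(\tau\theta)\le\gamma$.

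Let $G$ be an independent standard Gaussian vector. Apply (11) with $h^\sigma$ and $g(v)=\mathbb P(\operatorname{sign}(v+G)=\sigma)$, and sum over $\sigma$. The right sides sum to $e^\varepsilon\mu[1]+\delta'$. By a Gaussian change of measure, the left sides sum to

$$\mu\Big[\mathbb E_G\exp\big(\zeta G^\top\Lambda_{\mathcal I}h^\sigma-\tfrac12\zeta^2|\Lambda_{\mathcal I}h^\sigma|^2\big)\Big],\qquad\text{where now }\sigma=\operatorname{sign}(X+G).$$

Use $e^w\ge1+w$, the identity $\mathbb E[G_j\operatorname{sign}(v+G_j)]=2\varphi(v)$, and $e^\varepsilon-1\le2\varepsilon$. Then (10) gives

$$2K_0\varepsilon+\delta'\ge\frac{2z}{K_0}-\frac{K_0\lambda_1z^2}{2\theta^2}.\tag{12}$$

The choice $z=\min\{x,K_0^{-2}\}$ yields $\min\{x,1\}\lesssim\varepsilon+\delta'$. It remains to prove $x\lesssim1$.

If $x\ge2K_0^2$, then (12) with $z=2K_0^2$ gives $\theta^2\le2K_0^4\lambda_1$. It is therefore enough to bound $b=\gamma\tau\sqrt{\lambda_1}/(4K_0^2)$. By (10), $\mu[\zeta_+]\ge\tau/K_0$, and the Cauchy–Schwarz inequality then gives

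$$\mu\big(\zeta\ge\tau/(2K_0^2)\big)\ge p:=1/(4K_0^3).$$

Apply (11) with $h=(\gamma,0,\dots,0)$ and $g(v)=\mathbf 1\{v_1\ge b\}$. Markov's inequality gives $p-K_0/b\le eK_0/b+\delta'$. If $\delta'\le p/2$, then $b\lesssim1$. ∎

For the second lemma, let $S>0$ and define

$$\rho=\sqrt{1+S^2},\qquad T=\sqrt{1+\log\rho},\qquad\tau=ST/\rho .$$

With $x=\log\rho$ we have $\tau^2=(1-e^{-2x})(1+x)$. Since $x/(1+x)\le1-e^{-2x}\le\min\{2x,1\}$,

$$\log\rho\le\tau^2\le3\log\rho.\tag{13}$$

For $d\in\{1,2\}$ and a unit vector $a\in\mathbb R^d$, put

$$w_a(y)=\Phi(a^\top y-\rho T)\,\exp\big(-\tfrac12|y-aa^\top y|^2\big)\in[0,1].$$

Let $\pi$ be the uniform measure on the unit vectors with total mass $T/(K_1\varphi(T))$. For $Z\sim\mathcal N(0,1)$, define

$$M_i(v)=\int\mathbb E\big[Z^iw_a(v+SZa)\big]\,\pi(da),\qquad i=0,1,2 .$$

**Lemma A.2.** Let $\omega(v)=1$ if $d=2$, and $\omega(v)=1+|v|$ if $d=1$. For a sufficiently large universal $K_1$, the mass of $\pi$ is at most $\rho$, and for all $v$,

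$$M_0\le\omega,\qquad K_1^{-1}\tau e^{-|v|^2/2}\le M_1\le\tau\omega,\qquad M_2\le M_0+\tau^2\omega .$$

*Proof.* The mass bound follows from $\varphi(T)=(2\pi e\rho)^{-1/2}$ and $T^2\le\rho$.

Put $u=T-a^\top v/\rho$ and $v_\perp=v-aa^\top v$. For $i=0,1,2$, the expectation in $M_i$ equals $e^{-|v_\perp|^2/2}$ times, respectively,

$$\Phi(-u),\qquad(S/\rho)\varphi(u),\qquad\Phi(-u)+(S/\rho)^2u\varphi(u).$$

We claim that

$$\max\{T\Phi(-u),\ \varphi(u),\ u\varphi(u)/T\}\lesssim\varphi(T)(1+|v|).\tag{14}$$

If $|u-T|\le1/(2T)$, then $u\asymp T$, $\varphi(u)\le\sqrt e\,\varphi(T)$ and $\Phi(-u)\le\varphi(u)/u$, which gives (14). Otherwise $|v|>\rho/(2T)$, so $\varphi(T)|v|\gtrsim\sqrt\rho/T\ge T/2$. The left side of (14) is always at most $T$, so (14) holds in this case too.

For $d=2$, the average of $e^{-|v_\perp|^2/2}$ over the circle is $\lesssim1/(1+|v|)$. Together with (14), this proves the upper bounds in both dimensions.

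For the lower bound, average $\varphi(u)/\varphi(T)$ over $a$ and $-a$. The result is

$$\cosh(Ta^\top v/\rho)\,e^{-(a^\top v)^2/(2\rho^2)}\ge e^{-(a^\top v)^2/2}.$$

Multiplying by $e^{-|v_\perp|^2/2}$ completes the proof. ∎

We now prove Lemma III.3. By monotonicity in $s$, we may assume $s<\infty$. By discarding coordinates, we may assume $r\le\ell$.

*Step 1: bounded $\ell$.* Put $\Delta=c\sqrt{\lambda_1}$. Apply privacy to a set and, in the reverse direction, to its complement. This bounds the total variation distance between $V_1$ and $V_1+\Delta$ by

$$q=\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\min\Big\{\varepsilon+\delta,\ \frac e{e+1}\Big\}<\frac34 .$$

Every half-open interval of length $\Delta$ therefore contains $V_1$ with probability at most $q$. Since $\mathbb P(|V_1|<2)\ge3/4$, we get $3/4\le\lceil4/\Delta\rceil q$. This forces $\Delta<4$, and then $\Delta\le11(\varepsilon+\delta)$. As $\Gamma\le\ell\sqrt{\lambda_1}$, the lemma follows whenever $\ell$ is bounded by a universal constant.

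Lemma A.1 will be applied with a universal $K_0$. Put $\delta'=2\delta e^{\ell/2}$, with $\delta'=0$ if $\delta=0$. The definition of $\ell$ gives $\delta'\le2e^{2-\ell/2}(\varepsilon+\delta)$. We may thus assume that $\ell\ge3$ and $\delta'\le\min\{\alpha_0,\varepsilon+\delta\}$.

*Step 2: changes of mean.* Let $\mathcal I=\{1,4,7,\dots\}\cap[1,r]$. Then $\theta^2\ge\Theta/3$ and $|\mathcal I|\le(\ell+2)/3$. Deterministic inputs supported on $\mathcal I$ give (11) with $\mu=\mathbb P$, $X=V_{\mathcal I}$, $\zeta=\tau=1$ and $\gamma=c$. Jensen's inequality gives $\mathbb E\varphi(V_j)\ge\varphi(1)$, so (10) holds. Hence

$$c\sqrt\Theta\lesssim\varepsilon+\delta.\tag{15}$$

*Step 3: changes of covariance.* By (15), we may assume that $\min\{L,\ell\}$ exceeds a large universal constant. Consider two families of blocks $E_k$, both disjoint from $\mathcal I$:

- (a) the single block $\{2\}$;
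- (b) the blocks $\{3k-1,3k\}$ with $3k\le r$.

Give each block a parameter $0<S_k\le\frac s2\min_{j\in E_k}\sqrt{\lambda_j}$. Let $\rho_k,\tau_k,\pi_k,w^{(k)},M^{(k)}_i$ be the associated objects of Lemma A.2.

At the largest allowed $S_k$, (13) gives $\tau_k^2\ge\frac18\min_{j\in E_k}\log(1+s^2\lambda_j)$. Moreover,

$$L\le\log(1+s^2\lambda_2)+3\sum_k\log(1+s^2\lambda_{3k}).$$

So one of the two families has $\sum_k\tau_k^2\ge L/32$. Choose that family, and decrease the $S_k$ continuously until

$$\tau^2:=\sum_k\tau_k^2=\min\{L,\ell\}/32\ \ge1 .$$

In family (b), add to each $\pi_k$ a unit atom at $a=0$, with weight function $w^{(k)}_0=1-M^{(k)}_0\in[0,1]$.

Let the $Z_k$ be independent standard Gaussians, and put $\zeta=\sum_k\tau_kZ_k/\tau$. For labels $a=(a_k)$ and $h\in\mathbb R^{\mathcal I}$, define a Gaussian input by

$$W_{E_k}=S_kZ_k\Lambda_{E_k}^{-1}a_k,\qquad W_{\mathcal I}=\zeta h,$$

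with all other coordinates zero. Its covariance factor has operator norm at most $s/2+|h|$. For $|h|\le\gamma:=\min\{c,s/2\}$, it is therefore adjacent to the input with the same $a$ and $h=0$.

Apply privacy to the $[0,1]$-valued test $g(y_{\mathcal I})\prod_kw^{(k)}_{a_k}(y_{E_k})$, and integrate over $a$. This gives (11) for $X=V_{\mathcal I}$ and

$$\mu[\,\cdot\,]=\int\mathbb E\Big[(\cdot)\prod_kw^{(k)}_{a_k}(V_{E_k}+S_kZ_ka_k)\Big]\prod_k\pi_k(da_k).$$

To check the additive term, note that there are at most $\ell/3$ blocks. For $\delta>0$, (13) then gives

$$2^{|\mathcal I|}\delta\prod_k(1+\rho_k)\le2^{(2\ell+2)/3}e^{\ell/32}\delta\le\delta'.$$

*Step 4: the moment conditions.* In family (b), the added atom makes the total weight of each block exactly one, for every value of $V$. Hence $\mu$ is a probability measure under which $V$ *keeps its original law*. Given $V$, the $Z_k$ are independent under $\mu$. Their means are $M_1^{(k)}(V_{E_k})\in[0,\tau_k]$, and their second moments are at most $1+\tau_k^2$. Thus

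$$\mu[1+|V_1|]\le2,\qquad\mu[\zeta^2]\le1+\tau^2\le2\tau^2 .$$

In family (a), Lemma A.2 gives directly

$$\mu[1+|V_1|]\le\mathbb E[(1+|V_1|)(1+|V_2|)]\le4,\qquad\mu[\zeta^2]\le2(1+\tau^2)\le4\tau^2 .$$

In both families, Lemma A.2 and Jensen's inequality give, for $j\in\mathcal I$,

$$\mu[\zeta\varphi(V_j)]\ge\sum_k\frac{\tau_k^2}{K_1\tau}\,\mathbb E\big[e^{-|V_{E_k}|^2/2}\varphi(V_j)\big]\ge\frac{\varphi(\sqrt3)}{K_1}\,\tau .$$

So (10) holds with a universal $K_0$, and Lemma A.1 yields

$$\min\{c,s/2\}\,\tau\theta\lesssim\varepsilon+\delta\le3/2.\tag{16}$$

Finally, (13) gives $\tau^2\le\frac32\sum_kS_k^2\le s^2\theta^2$, so $s\tau\theta\ge\tau^2$. Since $\tau$ exceeds a large universal constant, the minimum in (16) must equal $c$. Therefore $c\Gamma\lesssim c\tau\theta\lesssim\varepsilon+\delta$. ∎

## Appendix IV: Proof of Theorem III.4

Write the thin singular value decomposition $\Sigma^{-1/2}N_t=Q_N\Lambda P_N^\top$. The matrix $O_t$ is treated in the same way, and a zero matrix needs no argument.

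*Sufficiency.* First change only the law of $U_t$. The two laws of $W=P_N^\top U_t$ are adjacent. By (5),

$$\sqrt3\,\Sigma^{-1/2}\hat Y_t=Q_N(\sqrt3\Lambda W+V)+V'.$$

Here $V_j=\xi'_j$ for $j\le\ell$ and $V_j=(Q_N^\top G)_j$ otherwise. The remainder $V'$ is independent of $(W,V)$ and has the same law under both inputs.

Inequality (4) is preserved by linear maps and by adding independent noise, and $\Gamma(3J)\le3\Gamma(J)$. So Lemma III.2 gives (4) for this change. Next change the law of $x_0$, and chain the two inequalities. We obtain (4) for $\hat Y_t$ with $\eta\lesssim c\,\Gamma_t(\Sigma)$. For $K$ large enough, $\eta\le(\varepsilon+\delta)/4$.

- If $\delta<\varepsilon$, then $\eta\le\varepsilon/2$ and $(e^\eta-1)e^{-\ell}\le\varepsilon e^{-\ell}\le\delta$.
- If $\delta\ge\varepsilon$, then $\eta\le\delta/2\le1/4$. The two probabilities differ by at most $(e^\eta-1)(1+e^{-2})\le\delta$.

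In both cases the mechanism is $(\varepsilon,\delta)$ private.

*Necessity.* We reduce to additive noise by averaging over translations, as in the classical Hunt–Stein argument. Fix $x_0=0$, and write the release on input $u$ as $N_tu+\mathcal E(u)$. Let $\Xi_n\sim\mathcal N(0,n^2I)$. The errors $\mathcal E(\Xi_n)$ have second moment at most $\Sigma$. A subsequence therefore converges weakly to some $V$ with $\mathbb EVV^\top\preceq\Sigma$.

Let $U$ be Gaussian and independent of $\Xi_n$. The total variation distance between $(U,U+\Xi_n)$ and $(U,\Xi_n)$ tends to zero. Hence, along the subsequence,

$$N_tU+\mathcal E(U+\Xi_n)\ \to\ N_tU+V\quad\text{weakly},$$

with $V$ independent of $U$.

The left side is the release on input $U+\Xi_n$, minus $N_t\Xi_n$. Adjacency is translation invariant, so conditioning on $\Xi_n$ shows that it satisfies the privacy inequality. That inequality passes to the limit for continuous $[0,1]$-valued tests, and then to Borel sets by regularity. Thus $N_tU+V$ is $(\varepsilon,\delta)$ private.

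Take $U=P_NW$ and multiply the release by $Q_N^\top\Sigma^{-1/2}$. This is model (1), with noise coordinates of second moment at most one. Lemma III.3 gives $c\,\Gamma(N_t^\top\Sigma^{-1}N_t)\lesssim\varepsilon+\delta$. Fixing $U_t=0$ instead gives the bound for $O_t$. ∎

## Appendix V: Proof of Corollary III.6

Constants here may depend on the system. Put

$$g_1(\sigma)=\frac{k\ell}{\sigma^2},\qquad g_2(\sigma)=\frac k{\sigma^2}\Big(1+k\log\Big(1+\frac{s^2}{\sigma^2}\Big)\Big).$$

By stability, $\|O_t\|$ and $\|N_t\|$ are bounded in $t$, and both ranks are $O(t)$. Hence $\Gamma_t(\sigma^2I)^2\lesssim\min_ig_i(\sigma)$.

Conversely, some Markov parameter is nonzero, so $\|N_t\|_F^2\gtrsim t$ for large $t$. Thus, for some $\alpha>0$, at least $2\alpha t$ singular values of $N_t$ exceed $\alpha$. Suppose that $\operatorname{Tr}\Sigma=(t+1)\sigma^2$. Then at most $\alpha t$ eigenvalues of $\Sigma$ exceed $2\sigma^2/\alpha$. By the Courant–Fischer theorem, at least $\alpha t$ eigenvalues of $N_t^\top\Sigma^{-1}N_t$ are at least $\alpha^3/(2\sigma^2)$. Once $\alpha t\ge2$, this gives $\Gamma_t(\Sigma)^2\gtrsim\min_ig_i(\sigma)$.

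Put $\eta=(\varepsilon+\delta)/c$ and $u=s\eta/k$, and define

$$\sigma_1^2=k\ell/\eta^2,\qquad\sigma_2^2=k\big(1+k\log(1+u)\big)/\eta^2 .$$

If $\sigma_i=\infty$, then $g_i\equiv\infty$. Otherwise $g_i(\sigma_i)\asymp\eta^2$. This is immediate for $i=1$, and for $i=2$ it follows from three cases:

- if $u\le1/k$, then $ks^2/\sigma_2^2\le1$;
- if $1/k\le u\le1$, then $s^2/\sigma_2^2\asymp u$;
- if $u\ge1$, then $s^2/\sigma_2^2\asymp u^2/\log(1+u)$.

Each $\sigma^2g_i(\sigma)$ is nonincreasing in $\sigma$. Theorem III.4 therefore gives $\mathcal P_t\asymp\min\{\sigma_1^2,\sigma_2^2\}$. ∎

## References

[1] L. Liu, Y. Kawano, and M. Cao, "Privacy preservation for statistical input in dynamical systems," arXiv:2503.23903, 2025.

[2] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Autom. Control*, 2014.

[3] Y. Kawano and M. Cao, "Design of privacy-preserving dynamic controllers," *IEEE Trans. Autom. Control*, 2020.

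[4] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[5] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," *STOC*, 2013.

[6] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, 2016.

[7] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, 2014.

[8] M. Chen and O. Ohrimenko, "Protecting global properties of datasets with distribution privacy mechanisms," *AISTATS*, 2023.

[9] S. Song, Y. Wang, and K. Chaudhuri, "Pufferfish privacy mechanisms for correlated data," *SIGMOD*, 2017.

[10] N. Ding, "Approximation of Pufferfish privacy for Gaussian priors," preprint, 2024.

[11] R. Ramakrishna et al., "Differential privacy for class-based data: A practical Gaussian mechanism," arXiv:2306.05578, 2023.

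[12] C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard, "Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas," *ICML*, 2024.

[13] W. Yang et al., "Rényi Pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model," arXiv:2604.23649, 2026.

[14] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," *STOC*, 2007.

[15] M. Bun and T. Steinke, "Average-case averages: Private algorithms for smooth sensitivity and mean estimation," *NeurIPS*, 2019.

[16] R. Bhatia, T. Jain, and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, 2019.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

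[19] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 2007.
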